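# Edge Bounds in Weak Rigidity Theory and their Application to Formation Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many edges weak rigidity can save. Every infinitesimally rigid framework with $n\ge d+2$ vertices in $\mathbb R^d$, $d\ge2$, is shown to contain a spanning subframework that is infinitesimally and globally weakly rigid and has fewer than $n(2\ln d+2)$ edges. The configuration need not be generic. For $n\ge 3d$, the order $n\log d$ cannot be improved, even for generic frameworks. If the given framework is only weakly rigid, about $dn/2$ edges can be indispensable for large $n$. In $\mathbb R^3$, the maximum number of edges of a generic minimally weakly rigid framework with $n\ge5$ vertices is shown to be exactly $\lceil(3n-6)/2\rceil$. As an application, the measurements of $O(n\log d/d)$ agents determine an infinitesimally rigid formation.

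## 1. Introduction

The shape of a multi-agent formation is usually specified by constraints on the edges of a graph; see the survey [14]. When agents have no common coordinate frame, the classical constraints are distances [11]. Infinitesimal rigidity of $n\ge d+1$ agents in $\mathbb R^d$ then requires $dn-d(d+1)/2$ edges.

To lower this number, Jing, Zhang, Lee and Wang [1] also constrain the inner product of any two edges with a common vertex. They call the resulting property *weak rigidity*. Related notions based on subtended angles appear in [12, 15]. By [1, Section 3.2], a spanning tree is enough for a generic planar framework. The same section uses a four-cycle to show that this fails in $\mathbb R^3$, and leaves the size of the saving undetermined for $d\ge3$.

Weak rigidity is equivalent to rigidity of the square of the graph. Generic rigidity of squares in $\mathbb R^3$ is characterized by the molecular theorem of Katoh and Tanigawa [10], and other graphs covered by cliques have recently been studied in [8]. The closest result in arbitrary dimension is due to Gortler, Gotsman, Liu and Thurston [5]. They proved through affine rigidity that the square of a $(d+1)$-connected graph is generically universally rigid in $\mathbb R^d$. Such a graph still has at least $(d+1)n/2$ edges. To our knowledge, no earlier result reduces every rigid framework to $o(d)$ edges per vertex.

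The aim of this paper is to find how far a given framework can be thinned without losing weak rigidity. The restriction to subgraphs matters: a star is always weakly rigid, but the available edges need not contain a spanning star.

Our contributions are the following.

(i) Every infinitesimally rigid framework with $n\ge d+2$ vertices has a spanning subframework with $O(n\log d)$ edges that is infinitesimally and globally weakly rigid (Theorem 3.2). The main tool is an inequality for locally affine functions (Theorem 3.1).

(ii) For $n\ge3d$, some generic rigid frameworks need $\Omega(n\log d)$ edges (Theorem 3.3). Over all configurations, the constant in (i) is within a factor $2+o(1)$ of optimal as $n\to\infty$ and then $d\to\infty$ (Theorem 3.4).

(iii) Rigidity cannot be replaced in (i) by weak rigidity, even for generic frameworks on $(d+1)$-connected graphs (Subsection 3.4).

(iv) A generic minimally weakly rigid framework in $\mathbb R^3$ with $n\ge5$ vertices has at most $\lceil(3n-6)/2\rceil$ edges, and this is attained for every such $n$ (Theorem 3.7).

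(v) Under the hypotheses of (i), measurements by $O(n\log d/d)$ agents determine the shape. This order is optimal for $n\ge3d$ (Theorem 4.1).

Section 2 collects preliminaries, and Section 3 proves the edge bounds. Section 4 gives the application, Section 5 works through an example, and Section 6 concludes.

*Notations:* Throughout, $d\ge2$ and $D=d(d+1)/2$. A graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and undirected, with $\mathcal V=\{1,\dots,n\}$. The neighbor set of $i$ is $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The square $\mathcal G^2$ joins distinct vertices at distance at most two in $\mathcal G$. For a space $\mathcal F$ of functions on $\mathcal V$, we write $\mathcal F|_X$ for the space of their restrictions to $X$.

## 2. Preliminaries

### 2.1. Graph rigidity theory

A framework $(\mathcal G,p)$ assigns a point $p_i\in\mathbb R^d$ to each vertex. An *infinitesimal motion* is a solution $v$ of
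$$(p_i-p_j)^T(v_i-v_j)=0,\qquad (i,j)\in\mathcal E.$$
It is *trivial* if $v_i=Ap_i+b$ for all $i$, with $A$ skew-symmetric. For $n\ge d+1$, the framework is *infinitesimally rigid* if this system has rank $dn-D$, the largest possible value. A complete graph on an affinely spanning set of points is infinitesimally rigid.

A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. For generic configurations, rigidity and infinitesimal rigidity coincide, depend only on the graph [3], and imply $d$-connectivity.

**Lemma 2.1.** *If $(\mathcal G,p)$ is infinitesimally rigid and $n\ge d+1$, then the points of each $\bar{\mathcal N}_i$ affinely span $\mathbb R^d$.*

*Proof.* If all points lay in a hyperplane, the rank would be at most $(d-1)n-\binom d2<dn-D$. So they span, and every infinitesimal motion is trivial. Let $w$ be orthogonal to all edges at $i$. Giving velocity $w$ to $i$ and zero to the other vertices defines an infinitesimal motion. As it is trivial, $w^T(p_i-p_j)=0$ for every $j\in\mathcal V$. Hence $w=0$. ∎

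### 2.2. Weak rigidity theory

Following [1], consider the quantities
$$(p_i-p_j)^T(p_i-p_k),\qquad i\in\mathcal V,\quad j,k\in\mathcal N_i. \tag{1}$$
The framework is *weakly rigid* if they determine $p$ up to congruence near $p$. It is *globally weakly rigid* if they do so among all configurations in $\mathbb R^d$, and *infinitesimally weakly rigid* if their Jacobian has rank $dn-D$. A weakly rigid framework is *minimally weakly rigid* if deleting any edge destroys the property. The definitions in [1] ask for some subfamily of (1) with these properties, which is equivalent.

We have
$$2(p_i-p_j)^T(p_i-p_k)=\|p_i-p_j\|^2+\|p_i-p_k\|^2-\|p_j-p_k\|^2 .$$
So the functions (1) span the same space as the squared edge lengths of $\mathcal G^2$. Thus $(\mathcal G,p)$ is (infinitesimally, globally) weakly rigid exactly when $(\mathcal G^2,p)$ is (infinitesimally, globally) rigid.

Let $\mu(\mathcal G,p)$ be the least number of edges in an infinitesimally weakly rigid spanning subframework of $(\mathcal G,p)$. For generic $p$, the word "infinitesimally" may be omitted. Let $M(n,d)$ be the maximum of $\mu(\mathcal G,p)$ over all infinitesimally rigid frameworks with $n$ vertices in $\mathbb R^d$.

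### 2.3. Affine rigidity theory

A function $f:\mathcal V\to\mathbb R$ is *affine on* $X\subseteq\mathcal V$ if $f(j)=a^Tp_j+b$ on $X$ for some $a,b$. Let $\mathcal A$ be the space of functions that are affine on $\mathcal V$. The next lemma is a form of [5, Theorem 2]; see also [19].

**Lemma 2.2.** *Let $X_1,\dots,X_r\subseteq\mathcal V$, $r\ge1$, each affinely span $\mathbb R^d$. Suppose that every function that is affine on each $X_t$ belongs to $\mathcal A$. Then the union of the complete graphs on the sets $X_t$ is infinitesimally and globally rigid at $p$.*

*Proof.* Suppose that $q$ has the same distances as $p$ within each $X_t$. Then $q_j=A_tp_j+b_t$ on $X_t$, with $A_t$ orthogonal. Each coordinate of $q$ therefore lies in $\mathcal A$, so $q_j=Ap_j+b$ on $\mathcal V$. Since $X_1$ spans, $A=A_1$, and $q$ is congruent to $p$. For infinitesimal motions, repeat the argument with $A_t$ skew-symmetric. ∎

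## 3. Sparse weakly rigid subframeworks

### 3.1. An inequality for locally affine functions

Let $(\mathcal G,p)$ be infinitesimally rigid with $n\ge d+1$. For a linear space $\mathcal F$ with $\mathcal A\subseteq\mathcal F\subseteq\mathbb R^{\mathcal V}$, put
$$\Delta(\mathcal F)=\dim\mathcal F-(d+1),\qquad g_i(\mathcal F)=\dim\mathcal F|_{\bar{\mathcal N}_i}-(d+1).$$
By Lemma 2.1, requiring a function to be affine on $\bar{\mathcal N}_i$ imposes exactly $g_i(\mathcal F)$ independent conditions on $\mathcal F$. The following theorem shows that these conditions are highly redundant, even when $(\mathcal G,p)$ has no redundant edge.

**Theorem 3.1.** *For every such framework and every such space $\mathcal F$,*
$$\sum_{i\in\mathcal V}g_i(\mathcal F)\ \ge\ \frac d2\,\Delta(\mathcal F).$$

The proof evaluates skew-symmetric forms on edges, as in Kalai's hyperconnectivity [9], and estimates the resulting dimension in two ways.

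*Proof.* Let $s=\dim\mathcal F$. Relabel the vertices so that restriction to $\{1,\dots,s\}$ is an isomorphism from $\mathcal F$ onto $\mathbb R^s$. Take the basis $f_1,\dots,f_s$ with $f_a(j)=\delta_{aj}$ for $j\le s$, and set
$$\phi_j=(f_1(j),\dots,f_s(j))^T,\qquad j\in\mathcal V.$$
Then $\phi_1,\dots,\phi_s$ is the standard basis of $\mathbb R^s$, and $\mathcal F$ consists of the functions $j\mapsto c^T\phi_j$. The space $T_i=\operatorname{span}\{\phi_j:j\in\bar{\mathcal N}_i\}$ has dimension $d+1+g_i(\mathcal F)\ge d+1$. Define
$$\mathcal B=\operatorname{span}\{\phi_i\phi_j^T-\phi_j\phi_i^T:(i,j)\in\mathcal E\}.$$

*Upper estimate.* For a skew-symmetric $s\times s$ matrix $A$, consider the array
$$\omega_{ij}=\phi_i^TA\phi_j,\qquad i\in\mathcal V,\quad j\in\bar{\mathcal N}_i.$$
Let $\Omega$ be the space of these arrays. An array vanishes exactly when $A$ is orthogonal to $\mathcal B$ in the trace inner product. Hence $\dim\Omega=\dim\mathcal B$.

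For each $i$, the function $j\mapsto\omega_{ij}$ lies in $\mathcal F|_{\bar{\mathcal N}_i}$. Let $\Omega_0$ consist of the arrays for which all these functions are affine. Its codimension in $\Omega$ is at most $\sum_i g_i(\mathcal F)$.

Let $\omega\in\Omega_0$. Since $\omega_{ii}=0$, there are vectors $v_i\in\mathbb R^d$ with
$$\omega_{ij}=v_i^T(p_j-p_i),\qquad j\in\bar{\mathcal N}_i .$$
On an edge, the identity $\omega_{ij}+\omega_{ji}=0$ becomes $(v_i-v_j)^T(p_i-p_j)=0$. So $\Omega_0$ lies in a linear image of the $D$-dimensional space of infinitesimal motions. Therefore
$$\dim\mathcal B\le D+\sum_i g_i(\mathcal F). \tag{2}$$

*Lower estimate.* Let $\mathcal U$ be the space of $s\times s$ matrices with zero diagonal whose $i$th row lies in $T_i$ for each $i\le s$. Then $\dim\mathcal U\ge ds$. A member of $\mathcal U$ has the form $X=\sum_{i\le s}\phi_it_i^T$ with $t_i\in T_i$. So $X\mapsto X-X^T$ maps $\mathcal U$ into $\mathcal B$. Its kernel is the space $\mathcal S$ of symmetric members of $\mathcal U$.

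Let $\Lambda=\operatorname{diag}(1,\dots,s)$. Scaling rows preserves $\mathcal U$, so $\Lambda\mathcal S\subseteq\mathcal U$. If $S$ and $\Lambda S$ both lie in $\mathcal S$, then $(i-j)S_{ij}=0$ for all $i,j$. As the diagonal vanishes, $S=0$. Thus $\mathcal S\cap\Lambda\mathcal S=\{0\}$, and $2\dim\mathcal S\le\dim\mathcal U$. It follows that
$$\dim\mathcal B\ge\frac12\dim\mathcal U\ge\frac{ds}2=D+\frac d2\Delta(\mathcal F). \tag{3}$$
Comparing (2) and (3) proves the theorem. ∎

### 3.2. Construction of a sparse weakly rigid subframework

We select stars greedily, as in submodular covering [18]. The space $\mathcal F$ records the functions that are affine on all stars selected so far.

**Algorithm 1** (Finding a sparse weakly rigid subframework)

**Input:** an infinitesimally rigid framework $(\mathcal G,p)$ with $n\ge d+2$.

1. Set $\mathcal F\gets\mathbb R^{\mathcal V}$ and $\mathcal E'\gets\varnothing$.
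2. While $\Delta(\mathcal F)>0$:
   - Select a *center* $i$ maximizing $g_i(\mathcal F)$.
   - Select $X$ with $i\in X\subseteq\bar{\mathcal N}_i$ such that the restriction $\mathcal F|_{\bar{\mathcal N}_i}\to\mathbb R^X$ is an isomorphism.
   - Add the edges $(i,j)$, $j\in X\setminus\{i\}$, to $\mathcal E'$.
   - Set $\mathcal F\gets\{f\in\mathcal F: f\text{ is affine on }X\}$.

**Output:** $\mathcal G'=(\mathcal V,\mathcal E')$.

**Theorem 3.2.** *Let $(\mathcal G,p)$ be infinitesimally rigid in $\mathbb R^d$ with $n\ge d+2$. Algorithm 1 stops after at most $\frac{2n}{d}\left(1+\ln\frac d2\right)$ rounds. The framework $(\mathcal G',p)$ is infinitesimally and globally weakly rigid, and*
$$|\mathcal E'|<n\left(3+2\ln\frac d2\right)<n(2\ln d+2).$$

*Proof.* Consider one round, and write $\Delta=\Delta(\mathcal F)$ and $g=g_i(\mathcal F)$. Evaluation at $i$ is nonzero on $\mathcal F$, because $\mathcal F$ contains the constants. Extend it to a maximal independent family of evaluations at vertices of $\bar{\mathcal N}_i$. This gives a set $X$ as required, with $|X|=d+1+g$.

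An affine function that vanishes on $X$ vanishes on $\bar{\mathcal N}_i$. Hence $X$ affinely spans $\mathbb R^d$, by Lemma 2.1. Since $\mathcal F|_X=\mathbb R^X$, the round lowers $\Delta$ by exactly $g$. It adds at most $d+g$ edges.

Put $a=2n/d\le n$. Theorem 3.1 and integrality give $g\ge\max\{1,\Delta/a\}$. The function $\psi(x)=\min\{1,a/x\}$ is nonincreasing, so
$$\int_{\Delta-g}^{\Delta}\psi(x)\,dx\ge g\,\psi(\Delta)\ge1.$$
Summing over the rounds shows that their number $r$ satisfies
$$r\le\int_0^n\psi(x)\,dx=\frac{2n}d\left(1+\ln\frac d2\right).$$
The values $g$ add up to $n-d-1$. Thus $|\mathcal E'|\le dr+n-d-1$, which gives the edge bound.

At termination, $\mathcal F=\mathcal A$. There is at least one round, and every selected set $X$ is a clique of $(\mathcal G')^2$. Lemma 2.2 completes the proof. ∎

**Remark 1.** The algorithm needs only polynomially many rank computations. Its bound is smaller than $dn-D$ when $d\ge5$ and $n$ is large. For $d=100$, it keeps fewer than $11$ edges per vertex. Generic frameworks in $\mathbb R^3$ are treated separately in Subsection 3.5.

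### 3.3. Lower bounds

We now show that the logarithm is necessary. Let $\mathcal H$ be a hypergraph with at least one hyperedge, in which all hyperedges have size at least $d$. Define a graph $\mathcal G(\mathcal H)$ with three kinds of vertices:

- $d$ pairwise adjacent *hubs*;
- a *relay* for each vertex of $\mathcal H$, adjacent to every hub;
- a *terminal* for each hyperedge, adjacent to the relays in that hyperedge.

Suppose that the hubs, the relays and any one terminal are in affine general position. Then $(\mathcal G(\mathcal H),p)$ is infinitesimally rigid. Indeed, the hubs and one relay form a simplex. Every further relay, and then every terminal, is attached by $d$ edges with independent directions.

Let $(\mathcal G',p)$ be an infinitesimally weakly rigid spanning subframework. Say that a terminal and a hub *miss* each other if they have no common neighbor in $\mathcal G'$. Let terminal $b$ have degree $y_b$ in $\mathcal G'$ and miss $z_b$ hubs.

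The neighbors of $b$ in $(\mathcal G')^2$ are $y_b$ relays, $d-z_b$ hubs, and some terminals. Let $\sigma_b$ be the dimension spanned by the displacements from $b$ to those terminals. Lemma 2.1, applied to $(\mathcal G')^2$, gives $y_b+(d-z_b)+\sigma_b\ge d$. That is,
$$z_b\le y_b+\sigma_b. \tag{4}$$

Our first choice of $\mathcal H$ is the classical binary set cover instance [17, Chapter 13], with repeated vertices.

**Theorem 3.3.** *Let $d\ge4$, $n\ge3d$ and $k=\lfloor\log_4d\rfloor$. There is a graph $\mathcal G$ on $n$ vertices, generically rigid in $\mathbb R^d$, such that for every generic $p$,*
$$\mu(\mathcal G,p)\ge d(k-1)\left\lfloor\frac{n-d}{2d}\right\rfloor\ge\frac{(k-1)n}5 .$$

*Proof.* Put $t=\lceil 2d/2^k\rceil$. A *module* is the hypergraph with vertices $(a,\ell)$, where $a\in\mathbb F_2^k\setminus\{0\}$ and $1\le\ell\le t$, and with one hyperedge
$$\{(a,\ell):a^Tb=1\}$$
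for each $b\in\mathbb F_2^k\setminus\{0\}$. Each hyperedge has $2^{k-1}t\ge d$ vertices. Since $4^k\le d$, the total number of vertices and hyperedges is
$$(2^k-1)(t+1)\le(2^k-1)\left(\frac{2d}{2^k}+2\right)\le2d.$$
Let $\mathcal H$ consist of $m=\lfloor(n-d)/(2d)\rfloor\ge1$ disjoint modules and enough isolated vertices that $\mathcal G=\mathcal G(\mathcal H)$ has $n$ vertices. Note that $n<d(2m+3)\le5dm$.

Fix $\mathcal G'$ as above and one module. Let $x$ and $y$ count the edges of $\mathcal G'$ from the relays of this module to hubs and to terminals, respectively. Each terminal has $\sigma_b<2^k$. By (4), the terminals of the module belong to at most $y+4^k\le y+d$ missing pairs.

Suppose that hub $h$ is adjacent in $\mathcal G'$ to $x_h$ relays of the module. These define at most $x_h$ linear forms on $\mathbb F_2^k$. Every nonzero vector in their common kernel is a terminal that misses $h$. So $h$ misses at least $2^{k-x_h}-1$ terminals of the module. Summing over the hubs and using convexity gives
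$$y+d\ge d(2^w-1),\qquad w=k-x/d.$$
If $w\le1$, then $x\ge d(k-1)$. If $w>1$, then $2^w\ge w+1$, so $y\ge d(w-1)$. In both cases $x+y\ge d(k-1)$. Different modules contribute disjoint sets of edges, and the theorem follows. ∎

Weak rigidity also forces connectivity, and hence at least $n-1$ edges. Theorems 3.2 and 3.3 therefore give
$$M(n,d)=\Theta(n\log d)\qquad(d\ge2,\ n\ge3d),$$
with absolute constants. The same estimate holds when only generic frameworks are allowed.

Special configurations give a better constant. A *transversal* of $\mathcal H$ is a vertex set meeting every hyperedge, and $\tau(\mathcal H)$ denotes its least size. Alon [2] proved that
$$c_d:=\sup_{\mathcal H}\frac{\tau(\mathcal H)}{|V(\mathcal H)|+|E(\mathcal H)|}=(1+o(1))\frac{\ln d}{d},$$
where $\mathcal H$ ranges over $d$-uniform hypergraphs.

**Theorem 3.4.** *As $d\to\infty$,*
$$(1-o(1))\ln d\le\liminf_{n\to\infty}\frac{M(n,d)}n\le\limsup_{n\to\infty}\frac{M(n,d)}n\le2\ln d+2.$$

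*Proof.* Only the first inequality remains to be proved. Let $\mathcal H$ be $d$-uniform. Place the hubs and relays in general position. Place the terminals at distinct points of one line, avoiding all hyperplanes spanned by hubs and relays. The framework is infinitesimally rigid, and $\sigma_b\le1$ in (4).

Let $x$ and $y$ be the total numbers of relay–hub and relay–terminal edges in $\mathcal G'$. For a hub $h$, take the relays adjacent to $h$ in $\mathcal G'$, together with one vertex from each hyperedge whose terminal misses $h$. This is a transversal. Summing over the hubs and applying (4) yields
$$d\,\tau(\mathcal H)\le x+\sum_bz_b\le x+y+n.$$
Thus $|\mathcal E'|\ge d\,\tau(\mathcal H)-n$.

Now take disjoint copies of a hypergraph whose ratio is arbitrarily close to $c_d$, adding a bounded number of isolated vertices to reach any large $n$. This gives $\liminf_n M(n,d)/n\ge dc_d-1$. ∎

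### 3.4. Comparisons between rigid and weakly rigid frameworks

In the plane, a generic weakly rigid framework can be thinned just as far as a generic rigid one. In high dimension the two classes behave differently.

**Two counter-examples.** In both examples, $p$ is generic.

(a) Take $d$ pairwise adjacent hubs and $m\ge1$ relays adjacent to all hubs. Attach a pendant vertex to each relay, so that $n=d+2m$. The hubs and relays form a rigid framework, and each pendant vertex has $d+1$ neighbors among them in $\mathcal G^2$. Hence $(\mathcal G,p)$ is weakly rigid.

By Lemma 2.1, applied in the square at its pendant vertex, each relay must retain degree at least $d$. The relays are pairwise nonadjacent, so
$$\mu(\mathcal G,p)\ge dm=\frac{d(n-d)}2 .$$

(b) Let $\mathcal G$ be the Cartesian product of $K_{d+1}$ with a path on $m\ge2$ vertices. Call the copies of $K_{d+1}$ layers. Deleting $d$ vertices leaves an edge between any two consecutive layers, so $\mathcal G$ is $(d+1)$-connected. Two consecutive layers form a clique of $\mathcal G^2$, so $(\mathcal G,p)$ is infinitesimally and globally weakly rigid by Lemma 2.2.

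Let $(\mathcal G',p)$ be a weakly rigid spanning subframework. Its square has at least $dn-D=(2m-1)D$ edges, of which at most $mD$ lie within layers. Charge each remaining edge of the square to an edge of $\mathcal G'$, as follows. If it arises from a two-edge path using an edge within a layer, charge that edge. Otherwise, charge the first edge on the path from its lower endpoint. No edge is charged more than four times. Hence
$$\mu(\mathcal G,p)\ge\frac{(m-1)D}4=\frac{d(n-d-1)}8 .$$

The order $dn$ is also an upper bound for every infinitesimally weakly rigid framework. Some $dn-D$ of the quantities (1) have independent gradients, and each uses at most two edges.

### 3.5. The exact bound in three-dimensional space

Call a multigraph *stiff* if replacing every edge by five parallel copies produces a multigraph with six edge-disjoint spanning trees. A single vertex is stiff. By Tutte [16] and Nash-Williams [13], stiffness means that every partition of the vertices into $m$ parts has at least $6(m-1)/5$ crossing edges.

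We use the molecular theorem in the following form [10]; see also [7]. *If a graph has minimum degree at least two, its square is generically rigid in $\mathbb R^3$ if and only if the graph is stiff.*

We also need three standard facts.

- **(S1)** Cycles of lengths $2,\dots,6$ are stiff. A stiff multigraph with at least two vertices is 2-edge-connected.
- **(S2)** If each part of a partition induces a stiff subgraph, the whole multigraph is stiff exactly when the quotient obtained by contracting the parts is stiff.
- **(S3)** A multigraph with $m\ge2$ vertices and at least $6(m-1)/5$ edges has a stiff subgraph with at least two vertices.

The partition condition gives (S1) and one direction of (S2). Combining spanning trees gives the other direction. For (S3), take a smallest set of at least two vertices whose induced subgraph satisfies the edge count. Subtracting the edges inside the parts of any partition of this set verifies the partition condition.

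**Lemma 3.5.** *A generic framework in $\mathbb R^3$ with $n\ge4$ vertices is weakly rigid if and only if its graph is obtained from a stiff graph $H$ by attaching pendant vertices to vertices of $H$.*

*Proof.* (Sufficiency) If $H$ is one vertex, then $\mathcal G^2$ is complete. Otherwise $H$ has minimum degree at least two, so $H^2$ is rigid. In $\mathcal G^2$, every pendant vertex has at least three neighbors in $H$. Hence $\mathcal G^2$ is rigid.

(Necessity) The graph $\mathcal G^2$ is 3-connected, so $\mathcal G$ is connected. Obtain $H$ by deleting the vertices of degree one. The ends of a bridge of $H$ would separate $\mathcal G^2$. So $H$ is a single vertex or has minimum degree at least two.

In the latter case, take an infinitesimal motion of $H^2$. On the closed $H$-neighborhood of a vertex $i$, it agrees with a trivial motion. Use that trivial motion to assign velocities to the pendant vertices at $i$. This gives an infinitesimal motion of $\mathcal G^2$, which must be trivial. Thus $H^2$ is rigid and $H$ is stiff. ∎

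A stiff graph is *minimally stiff* if deleting any edge destroys stiffness. Call a vertex set $S$ of a stiff graph $H$ *loose* if either

- $S$ is one vertex of degree two and $H-S$ is stiff, or
- $S$ consists of two vertices of degree two in a common triangle.

In the second case $H-S$ is also stiff, by contracting the triangle. Put
$$\operatorname{ex}(H)=2|E(H)|-3(|V(H)|-1).$$
The next proof contracts stiff subgraphs, a technique taken from [10].

**Lemma 3.6.** *Let $H$ be a simple minimally stiff graph with at least three vertices, and let $Z\subseteq V(H)$ meet every loose set. Then $\operatorname{ex}(H)\le|Z|-2$, unless $H$ is a four-cycle and $Z=\varnothing$.*

*Proof.* We use induction on the number of vertices. A triangle has $\operatorname{ex}=0$ and requires $|Z|\ge2$. A four-cycle has $\operatorname{ex}=-1$. Assume that $H$ is neither.

Suppose that $H$ has a cut vertex $x$. Write $H=H_1\cup H_2$, where the two smaller graphs share only $x$. A union of this kind is stiff exactly when both pieces are. So both are minimally stiff, and a loose set of $H_i$ avoiding $x$ is loose in $H$. Apply induction with the sets $(Z\cap V(H_i))\cup\{x\}$. This gives
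$$\operatorname{ex}(H)=\operatorname{ex}(H_1)+\operatorname{ex}(H_2)\le(|Z|+2)-4.$$

Now suppose that $H$ has no cut vertex. Partition its vertices into the least possible number $m\ge2$ of parts inducing stiff subgraphs $H_1,\dots,H_m$. Single vertices are allowed as parts and are called *trivial*. Let $Q$ be the quotient.

By (S2), $Q$ and all $H_i$ are minimally stiff. Together with the choice of $m$, this shows that $Q$ has no proper stiff subgraph with at least two vertices. Moreover,
$$\operatorname{ex}(H)=\operatorname{ex}(Q)+\sum_i\operatorname{ex}(H_i). \tag{5}$$
Put $Z_i=Z\cap V(H_i)$, and call the ends of edges between parts *ports*. By (S2), a loose set of $H_i$ containing no port is loose in $H$.

*Case 1. $Q$ is not a cycle of length at most four.* Apply induction to each nontrivial $H_i$, using $Z_i$ together with its ports. This gives
$$\operatorname{ex}(H_i)\le|Z_i|+\deg_Q(i)-2.$$
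The inequality also holds for trivial parts, since $\deg_Q(i)\ge2$. Write $|E(Q)|=m+j$, where $j\ge0$. Then (5) gives
$$\operatorname{ex}(H)\le|Z|+4j-m+3.$$
It remains to show that $m\ge4j+5$.

If $j=0$, then $Q$ is a cycle and $m\ge5$. Let $j\ge1$. By (S1), every cycle in $Q$ has length at least seven. Applying (S3) to $Q$ minus an edge gives $5j<m-1$, so $Q$ has a vertex of degree two. Applying (S3) after deleting that vertex gives $5(m+j-2)<6(m-2)$, that is, $m\ge5j+3$.

This suffices unless $j=1$ and $m=8$. In that case $Q$ has nine edges and two distinct cycles, each omitting at most two edges. Their symmetric difference contains a cycle of length at most four, a contradiction.

*Case 2. $Q$ is a cycle of length $m\le4$.* Some part is nontrivial. As $H$ has no cut vertex, each nontrivial part $H_i$ has two distinct ports $a,b$.

We claim that no loose set $S$ of $H_i$ contains a port. Suppose that $a\in S$. If $S=\{a\}$, delete one edge of $H_i$ at $a$. If $S=\{a,w\}$ lies in a triangle $awx$, delete $aw$ when $b=w$, and delete $ax$ otherwise. Replace the part $H_i$ by $H_i-S$ and the single vertices of $S$. The new quotient is a cycle of length $m+|S|\le6$. So the graph remains stiff, contradicting minimality.

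Hence $Z_i$ meets every loose set of $H_i$. By induction, each nontrivial part satisfies
$$\operatorname{ex}(H_i)\le|Z_i|-2, \tag{6}$$
except that a four-cycle with $Z_i=\varnothing$ has $\operatorname{ex}(H_i)=|Z_i|-1$. Since $\operatorname{ex}(Q)=3-m$, equation (5) settles $m=4$.

For $m\le3$, the exception cannot occur. If the ports of a four-cycle $H_i$ were adjacent, deleting the edge between them and splitting $H_i$ into single vertices would give a quotient cycle of length $m+3\le6$, contradicting minimality. So the ports are opposite. Deleting either other vertex then gives, in the same way, a quotient cycle of length $m+2$. That vertex is loose in $H$ and belongs to $Z_i$.

Now (5) and (6) settle $m=3$, and also $m=2$ when both parts are nontrivial. If $m=2$ and one part is trivial, its vertex is loose and lies in $Z$. Then $\operatorname{ex}(H)\le1+(|Z|-1)-2$, as required. ∎

**Theorem 3.7.** *For every $n\ge5$, the maximum number of edges of a generic minimally weakly rigid framework with $n$ vertices in $\mathbb R^3$ is $\lceil(3n-6)/2\rceil$.*

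*Proof.* Let $(\mathcal G,p)$ be such a framework, and take $H$ from Lemma 3.5. If $H$ is one vertex, then $|\mathcal E|=n-1$, which satisfies the bound. Otherwise $H$ is minimally stiff, by Lemma 3.5 and the minimality of $\mathcal G$.

Let $\ell$ be the number of pendant vertices, and let $Z$ be the set of their neighbors. Suppose that a loose set $S$ avoids $Z$. Deleting one edge then turns its vertices into pendant vertices attached to the stiff graph $H-S$. By Lemma 3.5, this contradicts minimality.

So Lemma 3.6 applies, and its exception is excluded by $n\ge5$. As $|Z|\le\ell$,
$$2|\mathcal E|=\operatorname{ex}(H)+3(n-\ell-1)+2\ell\le3n-5 .$$
This is the claimed bound, since $\lfloor(3n-5)/2\rfloor=\lceil(3n-6)/2\rceil$.

For sharpness, take a path $x_0,\dots,x_t$ with $t\ge1$. Complete each edge to a triangle with a new vertex, and attach one pendant vertex to each of $x_0$ and $x_t$. This gives $2t+3$ vertices and $3t+2$ edges. A second pendant vertex at $x_0$ gives $2t+4$ vertices and $3t+3$ edges.

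Both graphs meet the bound and are weakly rigid by Lemma 3.5. Deleting any edge either disconnects the graph or creates a bridge whose ends both have degree at least two. In either case the square is not 3-connected, so both graphs are minimally weakly rigid. ∎

**Remark 2.** In particular, every generic rigid framework in $\mathbb R^3$ with $n\ge5$ can be thinned to half of the $3n-6$ edges that rigidity needs, rounded up. The four-cycle of [1] shows that the condition $n\ge5$ is necessary in Theorem 3.7.

## 4. Application to formation sensing

Suppose that only the agents in a set $C\subseteq\mathcal V$ carry sensors. Each measures the relative positions of its neighbors in its own unknown orthonormal frame. A configuration $q$ is consistent with these measurements if, for every $i\in C$, there is an orthogonal matrix $Q_i$ with
$$q_j-q_i=Q_i(p_j-p_i),\qquad j\in\mathcal N_i .$$
We say that $C$ *determines the formation* if every consistent configuration is congruent to $p$.

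**Theorem 4.1.** *Every infinitesimally rigid formation of $n\ge d+2$ agents in $\mathbb R^d$ is determined by a set of at most $\frac{2n}d\left(1+\ln\frac d2\right)$ agents. For $d\ge4$ and $n\ge3d$, some generic rigid formation requires at least $n\lfloor\log_4d\rfloor/(5d)$ agents.*

*Proof.* Let $C$ consist of the centers selected by Algorithm 1. A consistent configuration has the same distances as $p$ within every selected set $X$. Theorem 3.2 and Lemma 2.2 give the first statement.

For the second, use the framework of Theorem 3.3. Every terminal must lie in $C$ or have a neighbor in $C$, since otherwise it can be moved freely. If $C$ contains $j<k$ relays of a module, it must therefore contain at least $2^{k-j}-1\ge k-j$ terminals of that module. Each module thus contributes at least $k$ agents, and there are at least $n/(5d)$ modules. ∎

**Remark 3.** Take the output of Algorithm 1 as the formation graph, with all its inner products constrained. Then the cost function of [1, Section 4] vanishes only at the target shape. Our bounds concern the data that determine this shape. They do not reduce the sensing graph needed to run the gradient law of [1], which is shown there to be infinitesimally rigid.

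## 5. An example

Let $d\ge3$, and consider a generic framework of the complete bipartite graph $K_{d+1,D}$. By Bolker and Roth [4], $K_{a,b}$ is generically rigid in $\mathbb R^d$ when $a,b\ge d+1$ and $a+b\ge\binom{d+2}2$. So this framework is rigid. It has exactly $dn-D=(d+1)D$ edges, so none can be deleted without losing rigidity. By Hendrickson's necessary condition [6], it is not globally rigid.

Algorithm 1 first selects a center on the smaller side. It keeps $D$ edges and lowers $\Delta$ from $D$ to $d$. All remaining functions are affine on the larger side, so $g_i\le1$ for every vertex from then on. Exactly $d$ further rounds follow, each adding at most $d+1$ edges. The output is globally weakly rigid and has at most $3D$ edges. For $d=10$, the $605$ edges are reduced to at most $165$.

The same framework shows that Theorem 3.1 is nearly sharp. Let $\mathcal F$ consist of the functions that are affine on each side separately. Then $\Delta(\mathcal F)=d+1$ and $g_i(\mathcal F)=1$ for all $i$, so
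$$\sum_i g_i(\mathcal F)=D+d+1=\left(\frac d2+1\right)\Delta(\mathcal F).$$

## 6. Conclusion

For $n\ge3d$, weak rigidity reduces infinitesimally rigid frameworks to order $\log d$ edges per vertex, and in the worst case no further. Large frameworks that are only weakly rigid may need order $d$ edges per vertex. For generic frameworks in $\mathbb R^3$, the latter problem was solved exactly.

Two questions remain open: 1) the leading constant of $M(n,d)$, which Theorem 3.4 places between $1$ and $2$; and 2) whether, for each fixed $d\ge4$, generic minimally weakly rigid frameworks have at most $dn/2+O(1)$ edges, as they do for $d=2,3$.
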